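# The Komlós–Major–Tusnády Rate for Weighted Empirical Processes with Random Weights and Non-Identically Distributed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the observations be independent real random variables with arbitrary distributions, and let the weights be independent of the observations but otherwise arbitrary. For each sample size, the weighted empirical process is coupled with the conditionally Gaussian process having the same conditional covariance. Up to an exponential tail, the uniform distance is at most an absolute constant times $\sum_j d_j^*/j$, where $d_1^*\ge d_2^*\ge\cdots$ are the absolute weights. For every fixed weight vector, some choice of distributions makes this order unimprovable. In particular, the rate $n^{-1/2}\log n$ holds for the ordinary empirical process without the assumption of identical distributions.

AMS Subject Classification: Primary 60F17; Secondary 62G30.

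Key Words and Phrases: Weighted empirical process, random weights, strong approximation, Gaussian process, non-identically distributed observations.

## 1. Introduction.

Many limit theorems for rank statistics and robust regression estimates rest on a Gaussian approximation of the weighted empirical process

$$W_n(t)=\sum_{j=1}^n d_{n,j}\{I[X_{n,j}\le t]-F_{n,j}(t)\},\tag{1.1}$$

where the $X_{n,j}$ are independent with distribution functions $F_{n,j}$. Ahmad and Lin (1981, Theorem 2.1) allowed random weights independent of the observations. They proved weak convergence when the conditional covariances converge in probability to a non-random limit and

$$n^{-1}\sum_jF_{n,j}(t)=t\quad(0\le t\le1),\qquad \limsup_n\, n^2\max_jEd_{n,j}^4<\infty .\tag{1.2}$$

For weak convergence alone, (1.2) can be greatly relaxed by conditioning on the weights and using Shorack (1979) or Alexander (1987). Here we determine the order of the error in the Gaussian approximation, with neither condition in (1.2).

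For identically distributed observations and weights $n^{-1/2}$, the optimal order is $n^{-1/2}\log n$ (Komlós, Major and Tusnády (1975)). Horváth, Kokoszka and Steinebach (2000) obtained this rate for the weighted bootstrap with i.i.d. observations and i.i.d. weights having exponential moments. Rio (1994) and Cattaneo and Yu (2024) treat function classes, again for i.i.d. observations. For non-identically distributed summands, Sakhanenko (1984) proved the optimal result for real partial sums; see also Grama and Nussbaum (2002). None of these results covers (1.1) with unrelated $F_{n,j}$. General couplings of Yurinskii's type (see Cattaneo, Masini and Underwood (2026)) can be applied on a grid, but lose a power of $n$. We know of no published bound of logarithmic order for (1.1) in general.

Theorem 2.1 gives such a bound, with a single logarithm and an absolute constant. Theorem 2.10 shows that, in the worst case over the $F_{n,j}$, it has the right order for every weight vector. The theorem of Ahmad and Lin follows in Corollary 2.9. The coupling is constructed for each $n$ separately, and the approximating process has the conditional covariance of $W_n$.

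The proof borrows several ideas. Using summands already made Gaussian to smooth the others goes back to Sakhanenko (1984). Coupling through covariance identities and interpolation is in the spirit of Chatterjee (2012) and Bonis (2020). The device for bounding sparsifier weights in Lemma 2.4 is from Bartel, Schäfer and Ullrich (2023). The telescoping determinant in Lemma 2.6 is familiar from online regression (Azoury and Warmuth (2001)). Lemma 2.7 uses a paraproduct, with weights resembling the frequency envelopes of Tao (2001).

## 2. Main Results.

Let $X_{n,1},\dots,X_{n,n}$ be independent real random variables with arbitrary d.f.'s $F_{n,j}$. Let $d=(d_{n,1},\dots,d_{n,n})$ be any random vector independent of them, and define $W_n$ on the real line by (1.1). Let $B_{n,1},\dots,B_{n,n}$ be independent Brownian bridges, independent of $d$, and put

$$G_n(t)=\sum_{j=1}^n d_{n,j}B_{n,j}(F_{n,j}(t)).$$

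Given $d$, both processes have covariance $\sum_jd_{n,j}^2F_{n,j}(s)(1-F_{n,j}(t))$ for $s\le t$. Write $d_1^*\ge\dots\ge d_n^*$ for the ordered values of $|d_{n,j}|$, and set

$$\Delta_n=\sum_{j=1}^n\frac{d_j^*}{j},\qquad \rho(f,g)=\sup_t|f(t)-g(t)|.$$

The letters $C,c$ denote positive absolute constants which may change from line to line.

**THEOREM 2.1.** *For every $n$, the weights, observations and bridges can be defined on one probability space, with $(d,X)$ and $(d,B)$ distributed as above, so that almost surely*

$$P[\rho(W_n,G_n)>C(\Delta_n+x\,d_1^*)\mid d]\le e^{-x},\qquad x\ge0.\tag{2.1}$$

**REMARK.** Always $\Delta_n\le d_1^*(1+\log n)$. For $d_{n,j}=n^{-1/2}$, (2.1) is therefore the Komlós–Major–Tusnády inequality for arbitrary $F_{n,1},\dots,F_{n,n}$.

**PROOF.** Symmetrization will produce a sum of interval indicators with random signs. After some preparation in (a), we replace the signs by normal variables in (b), and the resulting random covariance by its mean in (c). Part (d) iterates these two steps.

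### (a) *Preliminaries.*

For vectors, $|x|$ is the Euclidean norm, $|x|_\infty$ the maximum norm, $|x|_w^2=\sum w_jx_j^2$, and $D_x=\operatorname{diag}(x)$. The operator, Hilbert–Schmidt and trace norms carry the subscripts op, HS and tr, and $\|\cdot\|_p$ is the $L^p$ norm. We write $\epsilon$ for a vector of independent symmetric signs and $g$ for an independent standard normal vector. Couplings with a common marginal are joined by means of conditional distributions.

We shall use the inequality (Pisier (1986))

$$\|H(g)-EH(g)\|_p\le C\sqrt p\,\big\||\nabla H(g)|\big\|_p,\qquad p\ge2,\tag{2.2}$$

valid for Lipschitz $H$.

**LEMMA 2.2.** *Let $M_s,\Gamma_s$, $0\le s\le1$, be continuously differentiable non-random matrices, with $\Gamma_s$ positive definite for $s<1$ and $\dot\Gamma_s=\Lambda_s+\Lambda_s^T$, where $\Lambda_s$ is continuous. Put $Y_s=M_s\epsilon+\Gamma_s^{1/2}g$. Suppose that $V_s$ is jointly measurable, $\int_0^1E|V_s|^{3/2}ds<\infty$, and*

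$$E(V_s\mid Y_s)=E(\dot M_s\epsilon+\Lambda_s\Gamma_s^{-1/2}g\mid Y_s).$$

*Then there is a coupling of $Y_0$ and $Y_1$ under which, for all vectors $f$ and all $p\ge2$,*

$$\|\langle f,Y_1-Y_0\rangle\|_p\le\int_0^1\|\langle f,V_s\rangle\|_p\,ds.$$

**PROOF.** Let $u_s(y)=E(V_s\mid Y_s=y)$. Gaussian integration by parts gives

$$\frac d{ds}E\varphi(Y_s)=E\langle\nabla\varphi(Y_s),u_s(Y_s)\rangle$$

for smooth compactly supported $\varphi$. We apply the superposition principle (Ambrosio, Gigli and Savaré (2008, Theorem 8.2.1)). It states that weakly continuous laws satisfying this equation, with $\int E|u_s(Y_s)|^{3/2}ds<\infty$, are the marginals of a random absolutely continuous curve with $\dot y_s=u_s(y_s)$. Take its endpoints and use the inequalities of Minkowski and Jensen. ∥

Fix a finite ordered set $T$. For a random element $Y$ of $\mathbb R^T$ define the norm

$$[Y]_N=\sup_{p\ge2}\max_{t\in T}\frac{\|Y(t)\|_p}{p+\log N}.$$

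Note that $[Y]_N\le(1+r)[Y]_{2^rN}$. No constant below depends on $T$.

A *step* is a function $\gamma1_J$ on $T$, where $|\gamma|\le1$ and $J$ is an interval. Given steps $v_1,\dots,v_N$, list their $2N$ endpoints in order, breaking ties. Each vector $(v_j(t))_{j\le N}$ is then a column of an *interval matrix* $\Phi=(f_0,\dots,f_{2N})$, where

$$f_t(j)=\gamma_jI[\alpha_j\le t<\beta_j],\qquad|\gamma_j|\le1,$$

and the numbers $\alpha_j<\beta_j$ together enumerate $1,\dots,2N$. A zero step is given $\gamma_j=0$. Thus $f_0=0$ and $|f_t-f_s|^2\le|t-s|$. We also write $f_t$ for the column belonging to $t\in T$.

**LEMMA 2.3.** *Let $\Phi$ consist of some or all rows of an interval matrix. Let $w_j\ge0$, $\pi_t>0$ and $K=\Phi D_\pi\Phi^T$. Then*

(i) $|(I+KD_w)^{-1}f_t|_\infty\le1$ *for all $t$;*

(ii) $\log\det(I+D_w^{1/2}KD_w^{1/2})\le9\big(\sum w_j\sum\pi_t\big)^{1/2}$.

**PROOF.** (i) The vector equals $\Phi u$, where $(D_\pi^{-1}+\Phi^TD_w\Phi)u=D_\pi^{-1}e_t$. Taking the inner product with $u$ gives $u_t^2\le u_t$, so $0\le u_t\le1$. Also, $u$ is the unique minimizer of

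$$|\Phi u|_w^2+\sum_s(u_s-I[s=t])^2/\pi_s .$$

With $\phi(x)=\sum_{s<x}u_s$ we have $(\Phi u)_j=\gamma_j(\phi(\beta_j)-\phi(\alpha_j))$. Truncating the values of $\phi$ to $[\phi(t),\phi(t+1)]$ preserves the increment $u_t$ and increases no term of the criterion. By uniqueness the increments are unchanged. Hence $\phi$ has oscillation $u_t\le1$.

(ii) Put $M=\sum w_j$ and $M'=\sum\pi_t$. The function $\omega(t)=\sum_jw_j(I[\alpha_j\le t]+I[\beta_j\le t])$ takes values in $[0,2M]$, and $|f_t-f_s|_w^2\le|\omega(t)-\omega(s)|$. Cut $[0,2M]$ into $r$ equal parts. Since $f_0=0$, every $f_t$ is within squared distance $2M/r$ of a fixed subspace of dimension at most $r-1$.

The decreasing eigenvalues $\kappa_i$ of $D_w^{1/2}KD_w^{1/2}$ therefore satisfy $\sum_{i\ge r}\kappa_i\le2MM'/r$. Taking $r=\lceil i/2\rceil$ gives $\kappa_i\le8MM'/i^2$. Finally, $\sum_i\log(1+x^2/i^2)\le\int_0^\infty\log(1+x^2/y^2)\,dy=\pi x$. ∥

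### (b) *Replacing signs by normal variables.*

For steps $v_j$ write $\Sigma_A=\sum_{j\in A}v_jv_j^T$. We first show that half of the signs can be replaced at bounded cost, in the presence of some Gaussian noise.

**LEMMA 2.4.** *There is an absolute $a>0$ with the following property. For any $N\ge1$ steps there are a set $A$ of at least $N/2$ indices and a positive semidefinite matrix $Q$ with diagonal at most $64$, such that:*

(i) $2a^2\Sigma_A\le\Sigma_{A^c}+Q$;

(ii) *the pair $(\epsilon,g)$ in $\mathbb R^A\times\mathbb R^A$ can be coupled with a standard normal $g'$ so that*

$$\Big\|\sum_{j\in A}\big(\epsilon_j+ag_j-\sqrt{1+a^2}\,g_j'\big)v_j(t)\Big\|_p\le Cp,\qquad t\in T,\ p\ge2.$$

**PROOF.** *Reserving indices.* Suppose $N\ge64$. Let $P$ be the orthogonal projection onto the span of the columns $f_0,f_{64},f_{128},\dots$. Its rank is at most $N/32$, and $|f_t-Pf_t|^2\le64$ for all $t$. Divide the indices into at most $N/32$ blocks of size at most $64$. The vectors $y_j=(Pe_j,e_{\mathrm{block}(j)})$ span a space of dimension at most $N/16$.

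By Batson, Spielman and Srivastava (2012), for vectors spanning a space of dimension $m$ there are $s_j\ge0$, at most $4m$ of them nonzero, with

$$\sum y_jy_j^T\le\sum s_jy_jy_j^T\le9\sum y_jy_j^T .$$

Let $A'=\{j:s_j>0\}$, so $|A'|\le N/4$. Testing the upper bound on a block coordinate gives $s_j\le576$. Testing the lower bound on $(Px,0)$ then gives $|Px|^2\le576|(Px)_{A'}|^2$. Hence

$$|x|^2\le1153\big(|x_{A'}|^2+|x-Px|^2\big),\qquad x\in\mathbb R^N.$$

For $N<64$ take $A'=\emptyset$ and $P=0$. In either case, apply the last inequality to linear combinations of the $f_t$. This proves (i) for every $A$ disjoint from $A'$, with $2a^2=1/1153$ and $Q(s,t)=\langle f_s,(I-P)f_t\rangle$.

*Choosing $A$.* Put $h_r=2^{(3/2)^r}$. Let $\Phi_A$ consist of the rows in $A$, and set

$$K_A=\Phi_A\Phi_A^T,\qquad P_r=K_A(K_A+h_r^2I)^{-1},\qquad\Psi(A)=\sum_{r\ge1}h_r^{7/8}\log\det(I+h_r^{-2}K_A).$$

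By Lemma 2.3(ii), $0\le\Psi(A)\le C_1N$ with $C_1=16\sum h_r^{-1/8}$. Deleting $j$ from $A$ multiplies the $r$th determinant by $1-(P_r)_{jj}$. It therefore lowers $\Psi$ by at least $\sum_rh_r^{7/8}(P_r)_{jj}$.

Start from the complement of $A'$. As long as this sum exceeds $4C_1$ for some $j$, delete that $j$ and recompute the $P_r$. At most $N/4$ indices are deleted. Let $A$ be the remaining set, and from now on restrict $f_t$ to $A$.

Let $R$ be the least $r\ge1$ with $h_r\ge N$, and redefine $P_0=I$ and $P_R=0$. For $0\le r\le R$ we have

$$0\le P_r\le I,\quad(P_r)_{jj}\le Ch_r^{-7/8},\quad|f_t-P_rf_t|_\infty\le1,\quad|f_t-P_rf_t|^2\le2h_r.\tag{2.3}$$

This is clear for $r=0,R$. For the other $r$, the second bound follows from the stopping rule and the third from Lemma 2.3(i). For the fourth, use

$$|f_t-P_rf_t|^2\le\langle f_t,(I-P_r)f_t\rangle=\min_u\{|f_t-\Phi_Au|^2+h_r^2|u|^2\},$$

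and take $u$ to be the uniform distribution on $\lceil h_r\rceil$ consecutive indices including $t$.

*The coupling.* Let $\theta=(1+a^2)^{-1/2}$. For $0\le r<R$, let $M$ move linearly from $\theta P_r$ to $\theta P_{r+1}$, and put $Y=M\epsilon+(I-M^2)^{1/2}g$. These segments lead from $\theta(\epsilon+ag)$ to a standard normal vector. Set

$$\zeta=M(I-M^2)^{-1/2}g,\qquad\ell_j=E\zeta_j^2=(M^2(I-M^2)^{-1})_{jj}.$$

The map $g\mapsto\zeta$ has norm at most $1/a$, and $\ell:=\max\ell_j\le Ch_r^{-7/8}$. With $\Lambda=-\dot MM$, the vector on the right in Lemma 2.2 is $\dot M(\epsilon-\zeta)$. Bayes' formula gives

$$E(\epsilon_j\mid Y,\ \epsilon_i,\,i\ne j)=\tanh(\zeta_j+\ell_j\epsilon_j).$$

We may thus choose $V$ so that

$$\langle f_t,V\rangle=\sum_jb_j\{\tanh(\zeta_j+\ell_j\epsilon_j)-\zeta_j\},\qquad b=\dot Mf_t .$$

By (2.3), $|b|_\infty\le2$, $|b|\le Ch_r^{3/4}$ and $|b|\ell\le Ch_r^{-1/8}$.

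The term in braces equals $\psi_j(\zeta_j)+\epsilon_j\chi_j(\zeta_j)$, where $|\chi_j|\le\ell_j$ and

$$\psi_j(z)=\tfrac12\{\tanh(z+\ell_j)+\tanh(z-\ell_j)\}-z .$$

The function $\psi_j$ is odd, $|\psi_j'(z)|\le\min(1,z^2+\ell_j^2)$, and $|\psi_j''|\le1$. Khintchine's inequality and (2.2) give

$$\|\langle f_t,V\rangle\|_p\le C\sqrt p\,(|b|\ell+\|U\|_p),\qquad U^2=\sum_jb_j^2\psi_j'(\zeta_j)^2 .$$

We bound $U$ in three ways. First, $U\le|b|$. Second, Minkowski's inequality gives $\|U\|_p\le Cp|b|\ell$. Third, $U$ is a $C|b|_\infty$-Lipschitz function of $g$ with $EU\le C$, so $\|U\|_p\le C\sqrt p$. Consequently

$$\|\langle f_t,V\rangle\|_p\le C\min\big(p^{1/2}h_r^{3/4},\ p^{3/2}h_r^{-1/8},\ p\big).$$

Use the first bound when $h_r\le p^{2/3}$ and the second when $h_r\ge p^4$. Each of these ranges contributes at most $Cp$ to the sum over $r$. Since $h_{r+1}=h_r^{3/2}$, at most five values of $r$ remain, and for these we use the third bound. Lemma 2.2 now gives (ii). ∥

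**LEMMA 2.5.** *For any steps $v_1,\dots,v_N$, the sum $\sum\epsilon_jv_j$ can be coupled with $G\sim N(0,\sum v_jv_j^T)$ so that $[\sum\epsilon_jv_j-G]_N\le C$.*

**PROOF.** Apply Lemma 2.4 repeatedly to the indices not yet selected. Number the resulting sets $A_1,\dots,A_m$ in reverse order of selection; then $m\le1+\log_2N$. Let $Q$ be the sum of the corresponding matrices, and put

$$\Gamma_k=Q+\tfrac12\sum_{i\le k}\Sigma_{A_i},\qquad L_kx=\sum_{j\in A_k}x_jv_j .$$

Then $Q(t,t)\le64m$ and $a^2\Sigma_{A_k}\le\Gamma_{k-1}$.

We construct a Markov chain with $Z_k\sim N(0,\Gamma_k)$. Given $Z_{k-1}$, perform the following operations, each with fresh randomness.

1. Split $Z_{k-1}=R_k+aL_kg_k$, where $g_k$ is standard normal and independent of $R_k\sim N(0,\Gamma_{k-1}-a^2\Sigma_{A_k})$.
2. Draw independent signs $\epsilon^{(k)}$. Then draw $g_k'$ from its conditional law given $(\epsilon^{(k)},g_k)$ in Lemma 2.4(ii). Put $\mathcal E_k=L_k(\epsilon^{(k)}+ag_k-\sqrt{1+a^2}\,g_k')$.
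3. Using only $g_k'$, split $\sqrt{1+a^2}\,g_k'=\sqrt{a^2+1/2}\,g_k''+g_k'''/\sqrt2$, with $g_k'',g_k'''$ independent standard normal vectors. Put $Z_k=R_k+\sqrt{a^2+1/2}\,L_kg_k''$ and $O_k=L_kg_k'''/\sqrt2$.

By induction, $Z_k,O_1,\dots,O_k$ are independent normal vectors, and

$$Z_0+\sum_kL_k\epsilon^{(k)}=Z_m+\sum_kO_k+\sum_k\mathcal E_k .\tag{2.4}$$

Setting aside $O_k$ weakens the dependence between the errors. To use this, fix $t$ and let

$$\phi_k(z)=E\Big[\exp\Big(\lambda\sum_{i>k}|\mathcal E_i(t)|\Big)\Bigm|Z_k=z\Big].$$

The vectors $g_k',g_k''$ are independent of $R_k$ and have coordinatewise correlation $\varrho$, where $\varrho^2=(a^2+1/2)/(a^2+1)<1$. Nelson's (1973) inequality states that $\|E(H(g_k'')\mid g_k')\|_q\le\|H(g_k'')\|_2$ for $q=1+\varrho^{-2}>2$.

Define $q'$ by $1/q+1/q'=1/2$. By Lemma 2.4(ii), there is an absolute $\lambda>0$ with $\|e^{\lambda|\mathcal E_k(t)|}\|_{q'}\le2$. Apply Jensen's inequality, and then Hölder's and Nelson's inequalities conditionally on $R_k$, which is independent of $\mathcal E_k$. This gives

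$$\|\phi_{k-1}(Z_{k-1})\|_2\le\big\|e^{\lambda|\mathcal E_k(t)|}E(\phi_k(Z_k)\mid R_k,g_k')\big\|_2\le2\|\phi_k(Z_k)\|_2 .$$

Hence $E\exp(\lambda\sum_k|\mathcal E_k(t)|)\le2^m$, and $[\sum\mathcal E_k]_N\le C$.

Finally, split $Z_m+\sum O_k=G+Z_0'$ into independent normal vectors with covariances $\sum v_jv_j^T$ and $Q$. Both $Z_0(t)$ and $Z_0'(t)$ have $L^p$ norm at most $C\sqrt{pm}$. The lemma follows from (2.4). ∥

### (c) *Replacing a random covariance by its mean.*

Fix an interval matrix with $N$ rows. For $r\ge1$, let $\mathcal S_r$ be the set of $N\times N$ matrices $S$ with

$$\|S\|_{\rm op}\le2,\qquad\|S\|_{\rm tr}\le r,\qquad\max_t|f_t-Sf_t|_\infty\le1 .$$

This set is compact and convex, and it contains $0$.

**LEMMA 2.6.** *There is an absolute $C_2\ge1$ such that, whenever $w_j\ge0$ and $\sum w_j\le1$, some $S\in\mathcal S_r$ satisfies $\max_t|f_t-Sf_t|_w^2\le C_2/r$.*

**PROOF.** By the minimax theorem and continuity, it suffices to bound $\sum_t\pi_t|f_t-Sf_t|_w^2$ for each strictly positive probability vector $\pi$, with $S$ depending on $\pi$. Replace $w_j$ by the least integral power of $4$ that is at least $w_j+1/N$. Then $\sum w_j\le8$.

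Let $I_m$ be the coordinate projection onto $\{j:w_j=4^m\}$. Put

$$K=\lambda\Phi D_\pi\Phi^T,\qquad\lambda=(r/51)^2,\qquad\Omega_m=\sum_{i\le m}4^iI_i,$$

$$K_m=\Omega_m^{1/2}K\Omega_m^{1/2},\qquad H_m=K_m(I+K_m)^{-1},\qquad\tau_m=\operatorname{tr}(I_mH_m).$$

Jacobi's identity for complementary minors gives

$$\frac{\det(I+K_{m-1})}{\det(I+K_m)}=\det(I-I_mH_mI_m)\le e^{-\tau_m}.$$

By Lemma 2.3(ii), therefore, $\sum\tau_m\le9\sqrt{8\lambda}\le r/2$. Define

$$S=\sum_mI_mD_w^{-1/2}H_mD_w^{1/2}=\sum_{i\ge0}2^{-i}\sum_mI_mH_mI_{m-i}.$$

For fixed $i$, the terms of the inner sum are contractions occupying disjoint rows and disjoint columns. Thus $\|S\|_{\rm op}\le2$.

A principal block of the inverse of a positive definite matrix dominates the inverse of that block. It follows that $\operatorname{tr}(I_{m-i}H_m)\le\tau_{m-i}$, and so

$$\|I_mH_mI_{m-i}\|_{\rm tr}\le\|I_mH_m^{1/2}\|_{\rm HS}\|H_m^{1/2}I_{m-i}\|_{\rm HS}\le\sqrt{\tau_m\tau_{m-i}} .$$

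Hence $\|S\|_{\rm tr}\le2\sum\tau_m\le r$.

Next, $I_m(f_t-Sf_t)=I_m(I+K\Omega_m)^{-1}f_t$, so Lemma 2.3(i) shows that $S\in\mathcal S_r$. The same identity gives

$$\lambda\sum_t\pi_t|f_t-Sf_t|_w^2=\sum_m\operatorname{tr}\big(I_mK_m(I+K_m)^{-2}\big)\le\sum_m\tau_m\le r/2 .$$

Dividing by $\lambda$ completes the proof. ∥

**LEMMA 2.7.** *Let $N$ be even and $\eta=(\epsilon_1,-\epsilon_1,\dots,\epsilon_{N/2},-\epsilon_{N/2})$. There are random vectors $Y,Y'$ whose conditional laws given $\eta$ are $N(0,I+D_\eta)$ and $N(0,I)$, such that*

$$\|\langle f_t,Y-Y'\rangle\|_p\le C(p+\log N)\qquad\text{for all }t\text{ and }p\ge2.$$

**PROOF.** Let $L=\lceil\log_2N\rceil$, $S_0=0$ and $S_L=I$. Given $S_i\in\mathcal S_{2^i}$ for $0<i<L$, put $\bar S_k=(S_k+S_{k-1})/2$. For $1\le k\le l\le L$ define

$$\mu_j^{kl}=|\bar S_k^Te_j|^2+|\bar S_k\bar S_l^Te_j|^2+|(\bar S_k\bar S_l^T)_{jj}|.$$

The norm bounds defining $\mathcal S_r$ give $\sum_j\mu_j^{kl}\le(2+8+2)2^k$. Let

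$$w^{(i)}=\frac1{84}\sum(1+l-k)^{-2}\,2^{-k}\mu^{kl},$$

where the sum is over pairs $k\le l$ with $k$ or $l$ in $\{i,i+1\}$. Then $w^{(i)}$ has total mass at most $1$ and is continuous in $(S_1,\dots,S_{L-1})$.

Assign to $(S_i)_{0<i<L}$ the set of all $(S_i')\in\prod\mathcal S_{2^i}$ with $\max_t|f_t-S_i'f_t|_{w^{(i)}}^2\le C_22^{-i}$ for each $i$. This set is nonempty by Lemma 2.6. It is convex, and the correspondence has a closed graph. Kakutani's theorem provides a fixed point, for which

$$|f_t-S_if_t|_{w^{(i)}}^2\le C_22^{-i}\qquad\text{for all }t\text{ and }0\le i\le L.\tag{2.5}$$

The cases $i=0,L$ hold automatically.

Fix $t$, and put $b_k=(S_k-S_{k-1})f_t$, $A_k=D_{b_k}\bar S_k$ and $A=\sum_kA_k$. Then $|b_k|_\infty\le2$. For $k\le l$, (2.5) gives

$$|b_k|_{\mu^{kl}}\le C(1+l-k),\qquad|b_l|_{\mu^{kl}}\le C(1+l-k)2^{-(l-k)/2}.$$

The three terms of $\mu^{kl}$ yield, in turn,

$$\|A_k^TA_l\|_{\rm op}\le4\|\bar S_k^TD_{b_l}\|_{\rm HS}\le4|b_l|_{\mu^{kl}},$$

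$$\|A_kA_l^T\|_{\rm op}\le2\|\bar S_k\bar S_l^TD_{b_l}\|_{\rm HS}\le2|b_l|_{\mu^{kl}},$$

$$|\operatorname{tr}(A_kA_l^T)|\le|b_k|_{\mu^{kl}}|b_l|_{\mu^{kl}} .$$

The Cotlar–Stein lemma (Stein (1993, Chapter VII)) states that $\|\sum A_k\|_{\rm op}\le\sum_{i\in\mathbb Z}\sigma(i)$ if $A_k^TA_l$ and $A_kA_l^T$ have norm at most $\sigma(l-k)^2$. Using this, and summing the third estimate, we get

$$\|A\|_{\rm op}\le C,\qquad\|A\|_{\rm HS}^2\le CL .$$

Comparing signs with normal variables by Jensen's inequality and applying (2.2), we obtain $\big\||A^T\eta|\big\|_p\le C(\sqrt L+\sqrt p)$.

Now let $\Lambda=\sum_k(S_k-S_{k-1})^TD_\eta\bar S_k$, which does not depend on $t$. Then

$$\Lambda+\Lambda^T=\sum_k(S_k^TD_\eta S_k-S_{k-1}^TD_\eta S_{k-1})=D_\eta,\qquad\Lambda^Tf_t=A^T\eta .$$

For each value of $\eta$, apply Lemma 2.2 with $M_s=0$, $\Gamma_s=I+sD_\eta$ and $V_s=\Lambda\Gamma_s^{-1/2}g$. Given $\eta$, the variable $\langle f_t,V_s\rangle$ is centered normal with standard deviation at most $(1-s)^{-1/2}|A^T\eta|$. Integrating over $s$ and taking the $L^p$ norm in $\eta$ gives the bound $C\sqrt p(\sqrt L+\sqrt p)$. ∥

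**LEMMA 2.8.** *Let $v=(v_1,\dots,v_n)$ consist of independent random steps, each taking finitely many values. There are $Z_0,Z$ whose conditional laws given $v$ are $N(0,\sum v_jv_j^T)$ and $N(0,\sum Ev_jv_j^T)$, such that $[Z_0-Z]_n\le C$.*

**PROOF.** Take independent copies $v_{j,1}=v_j,v_{j,2},\dots$, and put

$$\Gamma_r=2^{-r}\sum_j\sum_{i\le2^r}v_{j,i}v_{j,i}^T .$$

The array $(v_{j,i})_{i\le2^{r+1}}$ can be generated from an array $\tilde v$ with the same law, by letting independent signs decide whether to exchange the entries $(j,i)$ and $(j,i+2^r)$. With $\eta$ paired accordingly,

$$\Gamma_r=2^{-r-1}\sum(1+\eta_{j,i})\tilde v_{j,i}\tilde v_{j,i}^T,\qquad\Gamma_{r+1}=2^{-r-1}\sum\tilde v_{j,i}\tilde v_{j,i}^T .$$

Apply Lemma 2.7 given $\tilde v$, and then condition on the exchanged array. We obtain a conditional coupling of $Z_r\sim N(0,\Gamma_r)$ and $Z_{r+1}\sim N(0,\Gamma_{r+1})$ for which, unconditionally,

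$$[Z_r-Z_{r+1}]_n\le C(r+2)2^{-r/2}.$$

Join these couplings conditionally on the whole array. Then $Z_r$ converges almost surely to some $Z$, and $[Z_0-Z]_n\le C$. By the strong law, $\Gamma_r\to\sum Ev_jv_j^T$ almost surely. This identifies the conditional law of $Z$. ∥

### (d) *Completion of the proof.*

We drop the row index. Assume first that the weights are constants with $|d_j|\le1$.

*A finite set of points.* Let $T\subset\mathbb R$ be finite. Let $S$ be the restriction of $W_n$ to $T$, and $\Sigma$ its covariance. Take two independent copies $X',X''$ of the sample, with processes $S',S''$, and let $\epsilon_j$ choose $X_j$ from $X_j',X_j''$. Then

$$S=\tfrac12(S'+S'')+\sum_j\epsilon_jv_j,\qquad v_j(t)=\tfrac12d_j\big(I[X_j'\le t]-I[X_j''\le t]\big).$$

The $v_j$ are independent random steps with $\sum Ev_jv_j^T=\Sigma/2$. Join the couplings of Lemmas 2.5 and 2.8 conditionally on $(X',X'')$. This gives $Z\sim N(0,\Sigma/2)$, independent of $(X',X'')$, with

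$$[S-\tfrac12(S'+S'')-Z]_n\le C .$$

The process $\frac12(S'+S'')$ is again of the form (1.1), so the argument can be repeated. After $r$ repetitions we have a process with $2^rn$ observations, weights bounded by $2^{-r}$, and covariance $2^{-r}\Sigma$, plus an independent $N(0,(1-2^{-r})\Sigma)$ vector. The next repetition costs at most $C(1+r)2^{-r}$ in the norm $[\cdot]_n$. Joining all these couplings and passing to the limit, we obtain

$$[S-G]_n\le C,\qquad G\sim N(0,\Sigma).\tag{2.6}$$

*The whole line.* Let $\bar F=n^{-1}\sum F_j$. With independent uniform variables $\xi_j$, put

$$U_j=\bar F(X_j-)+\xi_j\{\bar F(X_j)-\bar F(X_j-)\}.\tag{2.7}$$

The average of the laws of the $U_j$ is uniform on $[0,1]$. Almost surely, $X_j\le t$ if and only if $U_j\le\bar F(t)$, for all $t$. We may therefore assume that $n^{-1}\sum F_j(t)=t$ on $[0,1]$.

Apply (2.6) with $T=\{0,1/n,\dots,1\}$. Draw the observations and the bridges from their conditional laws given the respective values on $T$.

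On a cell of this grid, $W_n$ differs from its value at the left endpoint by at most $\nu+1$, where $\nu$ counts the observations in the cell. Since $Ee^\nu\le e^{e-1}$, we have $\|\nu\|_p\le Cp$.

For $G_n$, write $B_j(u)=\beta_j(u)-u\beta_j(1)$ with independent Brownian motions $\beta_j$. The process $\sum d_j\beta_j(F_j(t))$ is a time-changed Brownian motion whose variance increases by at most $1$ on the cell. The increment of the remaining term is bounded by a fixed convex combination of the $|\beta_j(1)|$. Hence the oscillation of $G_n$ on a cell has $L^p$ norm at most $C\sqrt p$. Altogether,

$$\|\rho(W_n,G_n)\|_p\le C(n+1)^{1/p}(p+\log n).$$

Markov's inequality with $p=2+\log n+x$ gives $P[\rho(W_n,G_n)>C(\log2n+x)]\le e^{-x}$. Thus, for an absolute $C_3$,

$$E\exp\{\rho(W_n,G_n)/C_3\}\le2n.\tag{2.8}$$

*General constant weights.* The case $d=0$ is trivial, so let $\delta=d_1^*>0$. Put $m_0=1$ and $m_k=2^{2^{k-1}}$ for $k\ge1$. For each $k$ with $m_k\le n$, form the group of indices whose absolute weights have rank in $[m_k,m_{k+1})$, and let $\delta_k=d_{m_k}^*$.

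Couple the groups independently, with uniform errors $\rho_k$. By (2.8), scaling and Jensen's inequality,

$$E\exp\{\rho_k/(C_3\delta)\}\le(2m_{k+1})^{\delta_k/\delta}\le\exp(2^{k+1}\delta_k/\delta).$$

Since $\sum_{m_{k-1}<j\le m_k}1/j\ge c2^k$ for $k\ge1$, we have $\sum_k2^k\delta_k\le C\Delta_n$. Therefore

$$E\exp\{\rho(W_n,G_n)/(C\delta)\}\le\exp(C\Delta_n/\delta).\tag{2.9}$$

*Random weights.* Choose measurably a rational vector $\tilde d$ with $|\tilde d_j|\le|d_j|$ and $|d_j-\tilde d_j|\le\delta/n$. Given $d$, couple $X$ and $B$ as was done for $\tilde d$. Only countably many couplings are involved. Their marginals do not depend on $d$, so $(d,X)$ and $(d,B)$ have the required laws.

Replacing $\tilde d$ by $d$ adds at most $\delta(1+n^{-1}\sum_j\sup|B_j|)$ to the error. The factor in parentheses has a bounded exponential moment, by Jensen's inequality. As $\Delta_n\ge\delta$, the Cauchy–Schwarz inequality gives (2.9) conditionally on $d$, with larger constants. Markov's inequality now proves (2.1). ∥

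**COROLLARY 2.9.** *Under the coupling of Theorem 2.1:*

(i) *If $\Delta_n\to0$ in probability, then $\rho(W_n,G_n)\to0$ in probability. This holds in particular if $\max_j|d_{n,j}|\to0$ in probability and $\sum_jd_{n,j}^2=O_P(1)$.*

(ii) *For $1\le q<\infty$, $E\rho(W_n,G_n)^q\le C_q\sum_jE|d_{n,j}|^q$, where $C_q$ depends only on $q$.*

(iii) *Under (1.2), $E\rho(W_n,G_n)^4=O(1/n)$. If also the conditional covariances converge pointwise in probability to a finite non-random function, then $W_n$ converges weakly in $D[0,1]$ to a continuous centered Gaussian process with that covariance.*

**PROOF.** With $s^2=\sum d_{n,j}^2$ we have $d_j^*\le\min(d_1^*,s/\sqrt j)$. Hence $\Delta_n\le Cd_1^*\log(es/d_1^*)$ when $d\ne0$, which gives (i). Hölder's inequality gives $\Delta_n^q\le C_q\sum|d_{n,j}|^q$, which proves (ii) and the first claim of (iii).

Under (1.2), $G_n$ is continuous, $G_n(0)=0$, and

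$$E|G_n(t)-G_n(s)|^4\le3n^2\max_jEd_{n,j}^4\,(t-s)^2 .$$

So $G_n$ is tight in $C[0,1]$. Its finite dimensional laws converge by conditional normality. ∥

The next theorem shows that, for no weight vector, can $\Delta_n$ be replaced by a quantity of smaller order valid for all distributions.

**THEOREM 2.10.** *For every non-random weight vector there are continuous d.f.'s $F_{n,j}$ on $[0,1]$, with $n^{-1}\sum_jF_{n,j}(t)=t$, such that every coupling of $W_n$ and $G_n$ satisfies*

$$P[\rho(W_n,G_n)\ge c\Delta_n]\ge c .$$

**PROOF.** By (2.7), it suffices to give an example with arbitrary d.f.'s. Fix an integer $b$ such that the maximum of $b$ independent standard normal variables has mean at least $2$. Let $N_k=1+b+\dots+b^k$, and choose $K$ with $N_K\le n<N_{K+1}$.

Order the indices so that $|d_j|=d_j^*$. List the $b$-adic subintervals of $[0,1)$ of levels $0,\dots,K$, level by level, as $J_1,\dots,J_{N_K}$. For $j\le N_K$, let $X_j$ equal either endpoint of $J_j$ with probability $1/2$. Let the other observations be constant. Then

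$$W_n(t)\le\tfrac12\sum_{j\le N_K}d_j^*1_{J_j}(t),\qquad G_n(t)=\tfrac12\sum_{j\le N_K}d_j^*g_j1_{J_j}(t),$$

where the $g_j$ are independent standard normal variables.

Start at $j_0=1$, and let $j_k$ be the child of $j_{k-1}$ with the largest $g_j$. Evaluating at a point of $J_{j_K}$ gives, under any coupling,

$$\rho(W_n,G_n)\ge\tfrac12\sum_{k=0}^Kd_{j_k}^*(g_{j_k}-1).$$

Given the path, $g_{j_1},\dots,g_{j_K}$ are independent maxima of $b$ normal variables. Each has mean at least $2$ and variance at most $1$. By Cantelli's inequality, the sum over $k\ge1$ is at least $\frac12\sum_{k\ge1}d_{j_k}^*$ with probability at least $1/5$. Independently, $g_1\ge2$ with a fixed positive probability. On the intersection of these events,

$$\rho(W_n,G_n)\ge\tfrac14\sum_{k=0}^Kd_{N_k}^*\ge c\Delta_n,$$

because $\sum_{N_k\le j<N_{k+1}}1/j\le C$. ∥

For non-random weights it follows that $\Delta_n\to0$ is necessary and sufficient for the existence, for every array of d.f.'s, of couplings with $\rho(W_n,G_n)\to0$ in probability.

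## REFERENCES

AHMAD, I.A. and LIN, P.-E. (1981). Weak convergence of weighted empirical processes with random weights. Technical Report 025, Department of Mathematical Sciences, University of Petroleum and Minerals.

ALEXANDER, K.S. (1987). Central limit theorems for stochastic processes under random entropy conditions. Probab. Theory Related Fields, 75, 351-378.

AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2008). Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed. Birkhäuser, Basel.

AZOURY, K.S. and WARMUTH, M.K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 43, 211-246.

BARTEL, F., SCHÄFER, M. and ULLRICH, T. (2023). Constructive subsampling of finite frames with applications in optimal function recovery. Appl. Comput. Harmon. Anal., 65, 209-248.

BATSON, J., SPIELMAN, D.A. and SRIVASTAVA, N. (2012). Twice-Ramanujan sparsifiers. SIAM J. Comput., 41, 1704-1721.

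BONIS, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Related Fields, 178, 827-860.

CATTANEO, M.D., MASINI, R.P. and UNDERWOOD, W.G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

CATTANEO, M.D. and YU, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

CHATTERJEE, S. (2012). A new approach to strong embeddings. Probab. Theory Related Fields, 152, 231-264.

GRAMA, I. and NUSSBAUM, M. (2002). A functional Hungarian construction for sums of independent random variables. Ann. Inst. H. Poincaré Probab. Statist., 38, 923-957.

HORVÁTH, L., KOKOSZKA, P. and STEINEBACH, J. (2000). Approximations for weighted bootstrap processes with an application. Statist. Probab. Lett., 48, 59-70.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete, 32, 111-131.

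NELSON, E. (1973). The free Markoff field. J. Funct. Anal., 12, 211-227.

PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math., 1206, 167-241.

RIO, E. (1994). Local invariance principles and their application to density estimation. Probab. Theory Related Fields, 98, 21-45.

SAKHANENKO, A.I. (1984). Rate of convergence in the invariance principle for non-identically distributed variables with exponential moments (in Russian). Trudy Inst. Mat. (Novosibirsk), 3, 4-49.

SHORACK, G.R. (1979). The weighted empirical process of row independent random variables with arbitrary distribution functions. Statist. Neerlandica, 33, 169-189.

STEIN, E.M. (1993). Harmonic Analysis. Princeton University Press, Princeton.

TAO, T. (2001). Global regularity of wave maps I. Small critical Sobolev norm in high dimension. Internat. Math. Res. Notices, 2001, 299-328.
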